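# The Gödel Trick Takes Stretched-Exponential Time on 2-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gödel Trick of Daniele and van Krieken looks for a model of a formula by noisy gradient ascent on its Gödel semantics. It is motivated by an analogy with local search, which solves 2-SAT in quadratically many steps. We show that this guarantee does not carry over. For every bounded symmetric noise and every fixed learning rate, the Gödel Trick started at the origin needs $\exp(\Omega(\sqrt n))$ steps on explicit satisfiable 2-CNFs, under any restart strategy. When the learning rate is at least the width of the noise, we determine the exponent exactly: the worst-case cost with optimal restarts is $\exp(n^{3/4+o(1)})$. The loss comes from the gradient of the disjunction. Choosing the literal by a fair coin restores a quadratic bound.

## 1 Introduction

Neurosymbolic systems often handle logical constraints by running gradient methods on a fuzzy relaxation. Daniele and van Krieken (2025) showed that for Gödel logic this amounts to a local search: each step moves one variable of one falsified clause. To escape local optima they perturb the truth values at every step. They call the method the Gödel Trick (GT), and its variant with uniform noise performs best in their SAT experiments. They make no claim about running time, and they propose other noise distributions as a direction for improvement.

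The natural first test of a local search is 2-SAT. Flipping a random variable of any falsified clause finds a model in $O(n^2)$ expected steps (Papadimitriou 1991). We show that GT fails this test for every bounded noise and fixed learning rate.

We make three contributions.

1. Suppose the learning rate is at least the width of the noise. Then GT with restarts needs $\exp(\Omega(n^{3/4}))$ steps on a Horn 2-CNF (Theorem 1). It solves every satisfiable 2-CNF in $\exp(O(n^{3/4}\log^{3/2}n))$ expected steps (Theorem 2).
2. A single family of 2-CNFs requires $\exp(\Omega(\sqrt n))$ steps for every bounded symmetric noise and every fixed learning rate, again with restarts (Theorem 3).
3. Changing only the choice of literal within the selected clause gives $O(n^2)$ expected steps (Proposition 1).

## 2 Background and notation

A 2-CNF $\varphi$ on $n$ variables has clauses with one or two literals, on distinct variables. We write $x\to y$ for $\neg x\vee y$, and call $x$ a *parent* of $y$ and $y$ a *child* of $x$.

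For $z\in\mathbb R^n$, the literals $x$ and $\neg x$ have values $z_x$ and $-z_x$. A clause takes the maximum value of its literals, and $\mathcal G(\varphi;z)$ is the minimum over the clauses. The *violation* of a clause is minus its value. The *confidence* of $x$ is $|z_x|$.

**Definition 1 (Gödel Trick).** Fix a learning rate $\lambda>0$ and an atomless noise distribution that is symmetric about $0$ and has essential supremum $b<\infty$. Start at $\mu=0$. In each step, draw $z=\mu+\epsilon$ with fresh independent noise in every coordinate. If the signs of $z$ satisfy $\varphi$, stop. Otherwise replace $\mu$ by $\mu+\lambda\nabla_z\mathcal G(\varphi;z)$. Let $\tau$ be the number of steps.

After a translation, this covers uniform noise on any interval, started where each variable is true with probability $1/2$.

A *restart strategy* launches independent runs from the origin and may interleave or abandon them adaptively. With a total budget of $B$ steps, it succeeds with probability at most $B\cdot P(\tau\le B)$. Hence a bound $P(\tau\le e^{h})\le e^{-h}$ forces every restart strategy to use $e^{\Omega(h)}$ steps.

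**Lemma 1 (Scan).** *Reveal the signs of $z$ in order of decreasing confidence, and stop as soon as a clause is falsified. GT moves the last revealed variable by $\lambda$ against its sampled sign.*

*Proof.* Confidences are almost surely distinct and positive. The violation of a falsified clause is the confidence of its least confident variable, and all other violations are negative. So the scan stops at the literal that attains $\mathcal G(\varphi;z)$. ∎

We also use a standard concentration bound.

**Lemma 2.** *Let $N_t$ count how many of the first $t$ events of an adapted sequence occur, and let $A_t$ be the sum of their conditional probabilities. With probability at least $1-2e^{-a}$, we have $A_t/2-a\le N_t\le 2A_t+a$ for all $t$.*

*Proof.* Both $e^{N_t-2A_t}$ and $e^{A_t/2-N_t}$ are supermartingales. Apply the maximal inequality. ∎

Throughout, $n$ is sufficiently large.

## 3 Related Work

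The sparsity of Gödel gradients was observed by van Krieken, Acar and van Harmelen (2022). Daniele and van Krieken (2025) derived the local-search interpretation, which Lemma 1 rephrases, and exhibited a cycle of the noiseless dynamics. Maene, Derkinderen and De Raedt (2024) study the hardness of approximating gradients of weighted model counts. Karalias et al. (2026) give convergence conditions and symmetry obstructions for gradient descent on a different objective, the expected number of falsified clauses. None of these works bounds the running time of GT.

For discrete local search, Hoos (1999) studies incompleteness and Hirsch (2000) proves worst-case bounds. Gao, He and Jiang (2026) give exponential separations for Moser–Tardos and WalkSAT on 3-CNF. Closest in spirit is Sutton (2016), who shows that metastable states make the (1+1) evolutionary algorithm superpolynomial on some 2-CNF and Horn formulas.

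Several of our tools are borrowed. Dense blocks of clauses that outvote a few correct ones are a familiar device in such lower bounds. Exponential potentials are standard in drift analysis (Hajek 1982). We encode a random order by uniform times, as do Paturi et al. (2005). Our upper bound pays for a lucky event by restarting, as in Schöning (1999). It also uses the observation of Even, Itai and Shamir (1976) that a successful propagation in a 2-CNF never has to be undone.

## 4 The Gödel Trick on partial assignments

In Sections 4–6 we assume $\lambda\ge 2b$, which includes the limit of vanishing noise. All constants in these sections are absolute.

Call a variable *true*, *false* or *free* when its coordinate of $\mu$ is $\lambda$, $-\lambda$ or $0$. Noise cannot change the sign of an assigned variable, and assigned variables are more confident than free ones. The scan therefore reads the assigned variables in uniformly random order. It then reads the free ones in uniformly random order, with fair signs.

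If the scan stops at an assigned variable, that variable is *erased*, meaning that it becomes free. If it stops at a free variable, that variable is assigned against its sampled sign. So the state is always a partial assignment, and the process does not depend on the noise distribution.

A state is *consistent* if it falsifies no clause. A *round* begins in a consistent state. Its first step either ends the run or assigns a variable $v$. Its remaining steps, at most $n$, erase variables until the state is consistent again. Two assigned variables *conflict* if together they falsify a clause.

**Lemma 3.** *If $v$ falsifies a unit clause, it is erased next. Otherwise, while $v$ conflicts with $k\ge1$ variables, the next step erases one of them with probability $1/(k+1)$, and erases $v$ with the remaining probability. The number $G$ of other variables erased in the round satisfies $\mathbb E\,G<1$ and $\mathbb E\,2^G<2.1$.*

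*Proof.* Every falsified clause contains $v$. In the absence of a falsified unit clause, $v$ survives a step exactly when it is read before all $k$ variables. Hence $P(G\ge i)\le 1/(i+1)!$. Summing gives $\mathbb E\,G\le e-2$ and $\mathbb E\,2^G\le 1+(e^2-3)/4$. ∎

A literal on a free variable is *implied* if the state reduces some clause to that literal. Assigning a literal that is not implied is a *guess*.

To analyze the first step of a round, reveal each free variable at an independent uniform time in $[0,1]$. Let $S(t)$ be the probability that no clause is falsified by time $t$, and put
$$\gamma=\frac12\int_0^1S(t)\,dt,\qquad \nu=\int_0^1tS(t)\,dt .$$
These quantities are the rates of propagation and of guessing.

**Lemma 4.** *In every consistent state:*

*(a) An implied literal is assigned with probability at least $\gamma\ge 1/(2n+2)$, and is at least as likely to be assigned as its negation. Every literal is assigned with probability at most $4\gamma$.*

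*(b) A given clause on two free variables is falsified when the scan stops with probability at most $8\nu$.*

*(c) We have $\nu\ge2\gamma^2$. If $U\ge1$ variables carry implied literals, then $\nu\le4\gamma/U$.*

*Proof.* For a set $A$ of free variables, define $S_A$ like $S$ but with $A$ never revealed. Then $S_A$ is non-increasing, and $(1-t)^{|A|}S_A\le S\le S_A$.

**(a)** A literal on $x$ is assigned with probability at most $\frac12\int S_{\{x\}}$, with equality if it is implied. Moreover,
$$\int_0^1 S\le\int_0^1 S_{\{x\}}\le2\int_0^{1/2}S_{\{x\}}\le4\int_0^1 S .$$
The lower bound on $\gamma$ follows from $S(t)\ge(1-t)^n$.

**(b)** For a clause on $x$ and $y$, the probability is at most
$$\frac12\int_0^1 tS_{\{x,y\}}\le2\int_0^{1/2}tS_{\{x,y\}}\le8\nu .$$

**(c)** Let $\theta$ be the stopping time of the scan, capped at $1$. Then $\gamma=\mathbb E\theta/2$ and $\nu=\mathbb E\theta^2/2$, so $\nu\ge2\gamma^2$.

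For the second claim, pick one implied literal on each of the $U$ variables. With probability $(1-t/2)^U$, none of these literals is contradicted by time $t$. Given this event, each of their variables has independently been revealed with probability $t/(2-t)$, which increases with $t$. Revealing more variables can only falsify more clauses. Hence $S(t)=(1-t/2)^Ug(t)$ with $g$ non-increasing.

Extend $g$ by zero to $[0,2]$. The density proportional to $(1-t/2)^U$ on $[0,2]$ has mean $2/(U+2)$, and reweighting it by $g$ cannot raise the mean. Thus $\nu/(2\gamma)\le2/U$. ∎

## 5 A lower bound with exponent 3/4

**Definition 2 (Spider).** Let $m$ be even, $K=m^3$ and $d=4m$. The *spider* has a variable $u$ with the unit clause $u$, and $K$ disjoint *legs*. A leg consists of path variables $p_1,\dots,p_d$ and a *clique* $C$ of $m$ variables. Its clauses are
$$u\to p_1,\qquad p_i\to p_{i+1}\ \ (i<d),\qquad p_d\to c\ \ (c\in C),\qquad c\to c'\ \ (c\ne c'\in C).$$
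We call $p_1$ the *head* and $p_d$ the *gate* of the leg. The *stem* consists of $u$ and all path variables.

The spider is a Horn formula on $n=5m^4+1$ variables. Its only model makes every variable true, so the run cannot end while some variable is false.

The paths delay the propagation from $u$ until many cliques have guessed wrongly. Falsity then travels back along those paths. Once many heads are false, they erase $u$ faster than $u$ erases them.

### 5.1 Many cliques guess wrongly

**Lemma 5.** *The following hold at the start of every round.*

*(a) If a clique has a false member, none of its members can be assigned true in this round. If its gate or one of its members is true, none can be assigned false. In particular, assigning a clique member never creates a conflict.*

*(b) If at most $K/4$ guesses have been made, at most $5K$ stem literals are implied.*

*Proof.* **(a)** Suppose a member is false. Then neither the gate nor any member is true, and revealing one of them as positive stops the scan at once. So the scan cannot stop at a member revealed as negative.

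Suppose instead that the gate or a member is true. Then no member is false, and revealing a member as negative stops the scan at once. So the scan cannot stop at a member revealed as positive.

**(b)** A true $p_{i-1}$ cannot be erased while $p_i$ is true. Hence every maximal true interval of a path begins at the head or at a guessed variable. Likewise, every maximal false interval ends at the gate or at a guessed variable. There are therefore at most $2K+K/4$ intervals.

Each interval implies at most one literal on its path. The only other stem literals that can be implied are $u$, $\neg u$, and the $2K$ literals $p_1$ and $\neg p_d$. ∎

A clique is *fresh* if none of its members has ever been assigned and its gate has never been true. It is *seeded* if a member is assigned false while it is fresh.

**Lemma 6.** *There is a constant $\alpha>0$ such that, with probability $1-e^{-\Omega(K)}$, at least $4\alpha K$ cliques are seeded in the first $m^4$ rounds.*

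*Proof.* Follow the run until $m^4$ rounds have passed or $K/4$ guesses have been made. In a leg with no guess, the clique stays fresh until all $d$ path variables have been assigned. So at most $K/4+m^4/d=K/2$ cliques stop being fresh in this period.

**The seeding rate.** A fresh clique reveals both signs by time $1/m$ with probability at least $1/10$. Hence $S(1/m)\le e^{-\Omega(K)}$. In particular, the run ends during this period with probability only $e^{-\Omega(K)}$. Since $\nu\ge 2(2n+2)^{-2}$, we also get $\int_0^{1/m}tS\ge\nu/2$.

A fresh clique is seeded if the scan reaches a negative member and then a positive member, before revealing any other member or the gate. This has probability at least
$$\frac{m(m-1)}4\int_0^1t(1-t)^{m-1}S(t)\,dt\ \ge\ \frac{m^2\nu}{25}.$$
So each round seeds some clique with probability at least $Km^2\nu/50$.

Let $\Lambda=Km^2\sum\nu$, where the sum runs over the rounds of the period. By Lemma 2, it suffices to show that $\Lambda=\Omega(K)$ with probability $1-e^{-\Omega(K)}$. In both cases below, we discard events of probability $e^{-\Omega(K)}$.

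**Case 1: there are $K/4$ guesses.** The spider has at most $2Km^2$ clauses. By Lemma 4(b), a round is a guess with probability at most $16Km^2\nu$. Lemma 2 gives $K/4\le32\Lambda+K/8$, so $\Lambda\ge K/256$.

**Case 2: there are $m^4$ rounds.** Let $N$ of them assign a stem variable. By Lemma 5(a), clique members are erased only in those rounds. If $J$ counts these erasures, Lemma 3 shows that $2^J4^{-N}$ is a supermartingale. Hence $J\le2N+K$.

At most $Km/2+J$ rounds assign a clique member. Therefore $m^4\le3N+m^4/2+K$. Removing the guesses leaves at least $m^4/8$ rounds that assign an implied stem literal.

By Lemmas 4(a) and 5(b), such a round has probability at most $20K\gamma$. Lemma 2 now gives $\sum\gamma\ge m/400$. By Lemma 4(c) and Cauchy–Schwarz,
$$\Lambda\ \ge\ 2Km^2\,\frac{(\sum\gamma)^2}{m^4}\ \ge\ \frac K{80000}.\qquad∎$$

### 5.2 Wrong guesses block the source

**Lemma 7.** *Let $H$ be either a clique, or a set of heads that are not true and whose children are false. Suppose a round starts with $f\ge1$ false members of $H$. Then the expected increase of $2^{-f}$ in this round is at most $2^{9-|H|}$. In the second case, the heads are still not true after the round, and their children are still false.*

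*Proof.* Let $w$ be the gate in the first case and $u$ in the second. Since $w$ has a false child, it is not true, and revealing it as positive stops the scan. With Lemma 5(a), this shows that no member of $H$ can be assigned true. In the second case, the children of $H$ therefore cannot be erased.

Every free member has a false child. So it is assigned false with probability at least $\gamma$, and no conflict results. Members are erased only when $w$ is assigned true, which has some probability $\pi\le\min(1,4\gamma)$. By Lemma 3, the expected increase is at most
$$2^{-f}\big(1.1\,\pi-(|H|-f)\gamma/2\big).$$
This is negative if $|H|-f\ge9$, and at most $2^{9-|H|}$ otherwise. ∎

**Theorem 1.** *There is an absolute constant $c>0$ such that, if $\lambda\ge2b$, then GT on the spider satisfies*
$$P\big(\tau\le e^{cn^{3/4}}\big)\le e^{-cn^{3/4}}.$$

*Proof.* **Seeded cliques survive.** Consider the first $k=\lceil4\alpha K\rceil$ seeded cliques. For each one, let $\Phi=2^{-f}$, where $f$ counts its false members. If $f$ reaches $0$, call the clique *dead* and keep $\Phi=1$ forever.

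Let $\Pi$ be the product of $\frac23(1+\Phi)$ over those seeded so far. Each factor enters with value $1$, and at most one factor changes per round. By Lemma 7, $\Pi$ grows in conditional expectation by a factor of at most $1+K2^{9-m}$ per round. Over $n^5$ rounds these factors multiply to less than $2$.

If all $k$ cliques are seeded and at least $3k/4$ are dead, then $\Pi\ge(2^{3/4}\cdot\frac23)^k>1.1^k$. Combine the maximal inequality with Lemma 6. With probability $1-e^{-\Omega(K)}$, at least $\alpha K$ cliques have a false member at every round from $m^4$ to $n^5$.

**Falsity reaches the heads.** For each leg, let $L$ be the length of the longest all-false suffix of its path. Call the leg *full* if $L=d$.

Take a leg that is not full, and suppose that $L\ge1$ or that its clique has a false member. Then $x=p_{d-L}$ is free and $\neg x$ is implied. If $\neg x$ is assigned, it survives with probability at least $1/2$, and $L$ increases. The length decreases only if $x$ is assigned true and then erases its child. That erasure has probability $1/2$ and lowers $L$ by one.

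By Lemma 4(a), an increase has probability at least $\gamma/2$ and is at least as likely as a decrease. So $L^2$ grows by at least $\gamma/2$ in expectation. In the remaining non-full legs, $L=0$ and cannot decrease.

A full leg changes its $L$ only when $u$ is assigned true and erases its head. By Lemmas 3 and 4(a), all full legs together lose at most $4\gamma\cdot2d$ from $\sum L^2$ in expectation.

Suppose that at least $\alpha K$ cliques have a false member and fewer than $\alpha K/2$ legs are full. Then $\sum L^2$ has drift at least
$$\gamma\,(\alpha K/4-8d)\ \ge\ \frac1{2n+2}.$$
Since $\sum L^2\le n^2$, this situation lasts at most $3n^3$ rounds in expectation, from any state. Applying Markov's inequality $n$ times, it ends within $6n^4$ rounds except with probability $2^{-n}$. Hence, with probability $1-e^{-\Omega(K)}$, the run reaches a state with at least $\alpha K/2$ full legs.

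**The heads stay false.** Let $H$ be the set of heads of these legs. The run cannot end before the number $f$ of false members of $H$ reaches zero. By Lemma 7, this happens within $T$ rounds with probability at most $2^{-|H|}+T2^{9-|H|}$.

Altogether $P(\tau\le T)\le(T+1)e^{-\Omega(K)}$, and $K=\Theta(n^{3/4})$. ∎

## 6 The exponent 3/4 is optimal

**Theorem 2.** *There is an absolute constant $C$ such that, if $\lambda\ge2b$, then GT on every satisfiable 2-CNF satisfies*
$$P\big(\tau\le e^{Cn^{1/4}\log^{3/2}n}\big)\ge e^{-Cn^{3/4}\log^{3/2}n}.$$

*Proof.* By symmetry of the noise, we may rename literals so that the all-true assignment is a model. Every clause then has the form $x$, $x\vee y$ or $x\to y$. Delete the clauses subsumed by unit clauses, which does not change $\mathcal G$. Note that a true variable can conflict only with a false child.

Put $R=\lceil n^{1/4}\log^{1/2}n\rceil$. We count a variable among its own descendants. The plan is to settle the variables with many descendants by luck, and the others by waiting.

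**Two sets of variables.** We build a set $W$ closed under taking children, starting from $W=\emptyset$. Call $x\notin W$ *eligible* if $\varphi$ contains the clause $x$, a clause $w\to x$, or a clause $w\vee x$ with $w\notin W$. While some eligible $x$ has at least $R$ descendants outside $W$, declare $x$ a *root* and add its descendants to $W$.

There are at most $n/R$ roots. The final $W$ has a spanning forest of implications directed away from them. Choose $Z\subseteq W$, containing the roots, such that:

1. every member of $W$ with at least $R$ parents in $W$ has a parent in $Z$;
2. deleting $Z$ from the forest leaves *pieces* of at most $R$ vertices.

The greedy hitting-set algorithm achieves the first property with $O(n\log n/R)$ vertices. For the second, repeatedly select a deepest vertex whose remaining subtree has at least $R$ vertices, and discard that subtree. This selects at most $n/R$ vertices. So we can take $|Z|=O(n\log n/R)$.

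**Phase 1: making $Z$ true.** We ask that the first $|Z|$ steps assign the members of $Z$ true, beginning with the roots in their order of selection. No variable is false during this phase. The next variable $x$ is assigned true with probability at least $1/(4n^2)$, through one of the following events.

- If $x$ is implied, it is revealed first, as negative.
- Otherwise, if $x$ has a free parent $w$, then $w$ is revealed first as positive, and $x$ second as negative.
- Otherwise, $x$ is a root that was eligible through a clause $w\vee x$. This $w$ is free, has no true parent and has no unit clause. We ask that $w$ and $x$ be revealed first and second, both as negative.

So Phase 1 succeeds with probability $\exp(-O(n\log^2n/R))$.

**Phase 2: making $W$ true.** A *move* is a round that assigns a member of $W$ or ends the run. It is *bad* if it assigns false, and *good* otherwise. Before the first bad move, no member of $W$ is erased.

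Suppose $W$ is not yet all true. Let $U$ count its free members that have a true parent. Every piece with a free vertex contains such a member. So $U\ge1$, and $W$ has at most $RU$ free members.

A bad move falsifies a clause $x\to y$ on two free members of $W$, with $y$ revealed first. This $y$ has no true parent, since the scan would otherwise have stopped at $y$. By the first property of $Z$, it has fewer than $R$ parents in $W$. There are thus at most $R^2U$ such clauses. By Lemma 4(b) and (c), a bad move has probability at most $32R^2\gamma$.

Let $\pi$ be the probability of a good move, and put $\kappa=\gamma/\pi\le1$. Define a modified process that redistributes the probability of bad moves proportionally among the good moves. Each move has likelihood ratio, original to modified, at least
$$\frac{\pi}{\pi+32R^2\gamma}\ \ge\ e^{-32R^2\kappa}.$$

We now bound $\sum\kappa$, summed over the moves of the modified process. Let $\Psi$ be the sum of $2^j$ over the pieces that have $j\ge1$ free vertices, with $\Psi=0$ once the run ends. Given a move, each such piece loses a free vertex with probability at least $\kappa$. So $\Psi\exp(\frac12\sum\kappa)$ is a supermartingale.

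Initially $\Psi\le n2^R$, and before the last move $\Psi\ge2$. By the maximal inequality, with probability at least $1/2$,
$$\sum\kappa\le2\log(n2^R)+1=O(R).$$
At most $n$ moves are needed, and each round is a move with probability at least $1/(2n+2)$. So the phase lasts at most $8n(n+1)$ rounds with probability at least $3/4$.

Both events hold with probability at least $1/4$. In the original process, Phase 2 therefore succeeds within $O(n^2)$ rounds with probability $e^{-O(R^3)}$.

**Phase 3: the remaining variables.** Let $F$ be the set of variables all of whose descendants are true. It contains $W$ and never shrinks. We claim that from any consistent state, with probability at least $(2n)^{-2R-1}$, the run ends or $F$ grows within $O(n)$ rounds.

Consider a round that assigns false to a variable $v$. If it erases no false variable, the number of false variables increases. If it erases $v$, then the literal $v$ is implied afterwards. If $v$ survives and a false $y$ is erased, then $v\vee y$ is a clause and $y$ is implied.

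So within $n+1$ rounds, the run ends, a variable is assigned true, or a positive literal becomes implied. In the last case, the next step assigns that literal with probability at least $1/(2n)$.

Let $x$ be the variable just assigned true. It was free, so it was not in $F$. The clause that stopped the scan shows that $x$ is eligible. Hence $x$ has fewer than $R$ descendants outside $W$. We ask for the following steps until all of them are true.

- If the most recently assigned variable has false children, it erases one of them. This has probability at least $1/n$.
- If the state is consistent, some free descendant of $x$ has a true parent, and it is assigned true. This has probability at least $1/(2n)$.

Each descendant is erased at most once and assigned at most once. After at most $2R$ such steps, $x$ joins $F$. This proves the claim.

The set $F$ grows at most $n$ times. So Phase 3 ends within $n^{O(R)}$ steps with probability at least $1/2$. The three phases together succeed with probability $\exp(-O(n\log^2n/R+R^3))$, which gives the theorem. ∎

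**Corollary 2.1.** *If $\lambda\ge2b$, the worst-case expected number of steps of GT on satisfiable 2-CNFs, under the best restart strategy, lies between $\exp(\Omega(n^{3/4}))$ and $\exp(O(n^{3/4}\log^{3/2}n))$.*

*Proof.* For the lower bound, use Theorem 1 and pad with unused variables. For the upper bound, restart at the time limit of Theorem 2. ∎

## 7 A lower bound for every learning rate

We now drop the assumption $\lambda\ge2b$. Noise may then reorder assigned and free variables, so we use a different formula.

**Definition 3 (Block).** A *block* has a set $X$ of $m$ variables and a set $Y$ of $r=\lfloor m/400\rfloor$ disjoint pairs of variables. It contains $v\to x$ for all $x\in X$ and all $v\in X\cup Y$ with $v\ne x$. It also contains $y\vee y'$ for each pair. Let $\psi_m$ be the conjunction of $m$ disjoint blocks.

The formula $\psi_m$ has $n=\Theta(m^2)$ variables and is satisfied by the all-true assignment. Negating all its variables makes it Horn.

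Rescale so that $\lambda=1$, and call $\mu_x$ the *level* of $x$. Put
$$\beta=\max(b-1,0),\qquad q=P(\epsilon>\beta)>0 .$$
Constants in this section may depend on $q$.

A step is *regular* if the largest violation exceeds $\beta$. A successful step is not regular. A variable at level $\pm1$ that is sampled with the opposite sign has confidence at most $\beta$. Hence all levels stay in $\{-1,0,1\}$ until the first irregular step. We freeze the process at that step, without performing its update.

Fix a block. Let $j$ count the members of $X$ at level $-1$, and let $k$ count the members of $X\cup Y$ at level $1$. Define $D=j-4k$. Call an increase of $D$ a *gain* and a decrease a *loss*.

**Lemma 8.** *There is an integer $D_0\ge1$ such that the following hold, whatever the state of the other blocks.*

*(a) If all levels of the block are zero, then an update of the block is a gain with probability at least $q/5$.*

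*(b) If $k=0$ and $1\le j\le m/4$, then a change of $D$ is a gain with probability at least $q/5$.*

*(c) If $D_0\le D\le m/4$, then $e^{-D/30}$ does not increase in expectation.*

*Proof.* Condition on the noise of the other blocks and of the members of $Y$ at level $-1$. Let $s$ be the maximum of $\beta$, the violations in other blocks, and the violations of pairs whose members are both at level $-1$.

For (a), an update requires the second largest confidence in the block to exceed $s$. Given the sorted confidences, with probability at least $1/5$ the top two belong to $X$ and have signs $(-,+)$. The update is then a gain.

For (b) and (c), we have $j\ge\max(1,4k)$. Give each of the $j+k$ counted variables the *strength* $\mu_xz_x$. The strengths are independent copies of $1+\epsilon$.

Call the variables at level $0$ *neutral*. Let $M\le b$ be their largest confidence, and let $\delta$ be the fraction of them that lie in $Y$. Both are $0$ if no variable is neutral. Given $M$, each strength exceeds $M$ with some probability $\rho\ge q$.

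**Two large strengths.** Suppose the two largest strengths exceed $\max(s,M)$. Let $p$ be the probability that this happens and that their owners have levels $(-1,1)$, in that order. By exchangeability:

- the order $(-1,1)$ has probability $p$ and gains $4$;
- the order $(1,-1)$ has probability $p$ and loses $1$;
- the order $(1,1)$ has probability at most $pk/j\le p/4$ and loses at most $4$.

The last two orders contribute at most $2p$ to the expected loss.

**All other losses.** If $M\le s$, a loss must come from a variable at level $1$ that outranks every negative member of $X$. That case has just been counted. So any other loss requires $M>s$.

If variables of both levels have strengths above $M$, the step is a gain or has also been counted. This leaves two events:

- $Q_0$: $M>s$, and no strength at level $-1$ exceeds $M$;
- $Q$: $M>s$, some strength at level $-1$ exceeds $M$, and none at level $1$ does.

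Given $M>s$, their probabilities are $(1-\rho)^j$ and $(1-\rho)^k(1-(1-\rho)^j)$. Hence
$$P(Q_0)\le q^{-1}(1-q)^{j-k}P(Q).$$

On $Q$, a negative member of $X$ outranks every positive variable of the block, so no member of $X$ is raised. A loss then requires a neutral member of $Y$ that is negative and is preceded only by negative neutral variables. This has conditional probability at most $\sum_{i\ge1}\delta2^{-i}=\delta$. On the other hand, with conditional probability $(1-\delta)/2$ the top neutral variable is a positive member of $X$, and the step gains $1$.

**At least $m/2$ members of $X$ are neutral.** Then $\delta\le1/100$. In the setting of (b), $p=0$. A gain has probability at least $0.49P(Q)$, and a loss has probability at most $2P(Q)/q$. This proves (b).

For (c), choose $D_0$ with $q^{-1}(1-q)^{D_0}\le1/100$. The expected gain is at least $4p+0.49P(Q)$. The expected loss is at most $2p+0.08P(Q)$.

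**Fewer than $m/2$ members of $X$ are neutral.** Then $j+k>m/2$, and $D\le m/4$ gives $k>m/20$. Let $p'\ge p$ be the probability of gaining $4$. This gain occurs whenever $M>s$, the largest strength is at level $-1$, and some strength at level $1$ exceeds $M$. So
$$p'\ge\big(\tfrac45-(1-q)^k\big)P(M>s).$$
Also $P(Q_0)+P(Q)\le2(1-q)^kP(M>s)$. For large $m$, the expected gain is at least $4p'$ and the expected loss is at most $3p'$.

In both cases of (c), the expected loss is at most $3/4$ of the expected gain. A step changes $D$ by at most $4$, and $e^{8/30}<4/3$. This proves (c). ∎

**Theorem 3.** *For every noise as in Definition 1 and every $\lambda>0$, there is $c>0$ such that GT on $\psi_m$ satisfies, for all large $m$,*
$$P\big(\tau\le e^{c\sqrt n}\big)\le e^{-c\sqrt n}.$$

*Proof.* Put $D_1=D_0+21$. We give each block a status and a potential $\Phi\in(0,1]$.

- A block starts out *climbing*, with $\Phi=1-\frac12(q/5)^{D_1-D}$.
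- A climbing block becomes *trapped* when $D$ reaches $D_1$. From then on, $\Phi=e^{-(D-D_0)/30}$.
- A climbing block becomes *released* if its first update is not a gain, or if it suffers a loss. A trapped block becomes released when $D<D_0$. A released block has $\Phi=1$ forever.

**Some block is never released.** Note that $e^{-21/30}<1/2$. By Lemma 8, the potential of a block does not increase in expectation unless $D>m/4$. In that case it increases by at most $e^{-\Omega(m)}$.

Only one block changes per step. So after $T$ steps, the product of the potentials has expectation at most
$$\big(1-\tfrac12(q/5)^{D_1}\big)^m+Te^{-\Omega(m)}.$$
This also bounds the probability that all blocks have been released by then.

**Steps remain regular.** A block that is not released has $j\ge4k$. If $k\le r/2$, at least $r/2$ of its pairs have no member at level $1$. Each of these independently has violation above $\beta$ with probability at least $q^2$.

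If $k>r/2$, then $j>r/2$ as well. With probability at least $1-2(1-q)^{r/2}$, strengths above $b$ occur at both levels. The implication between their owners then has violation above $\beta$.

So while some block is not released, a step is irregular with probability $e^{-\Omega(m)}$. Success requires an irregular step. Therefore $P(\tau\le T)\le(T+1)e^{-\Omega(m)}$. ∎

**Corollary 3.1.** *Without restarts, GT takes $2^{\Omega(n)}$ expected steps on a single block with $n$ variables.*

*Proof.* For one block, the same argument gives $P(\tau\le T)\le1-\frac12(q/5)^{D_1}+Te^{-\Omega(m)}$, and $m=\Theta(n)$. ∎

## 8 A fair coin restores polynomial time

GT always repairs the least confident literal of the selected clause. A correct variable that faces many wrong neighbors is therefore usually the one that moves. Papadimitriou's argument shows that removing this preference is enough.

**Proposition 1.** *Modify GT so that it raises by $\lambda$ a uniformly random literal of a clause with the largest violation. On every satisfiable 2-CNF, $\mathbb E\,\tau\le3n^2\lceil b/\lambda\rceil^2+1$.*

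*Proof.* Let $L=\lceil b/\lambda\rceil$, and rename literals so that the all-true assignment is a model. A literal is raised only when it is sampled as false, so $|\mu_x|\le L\lambda$ at all times. Hence $A=\sum_x(L+\mu_x/\lambda)$ starts at $nL$ and stays in $[0,2nL]$.

Every clause has a positive literal. So each update adds $1$ to $A$ with probability at least $1/2$, and otherwise subtracts $1$. Thus $A^2$ grows by at least $1$ per update in expectation, and it can grow by at most $3n^2L^2$ in total. ∎

The sampler is unchanged, so its interpretation as an estimator of the weighted model count is preserved.

## 9 Conclusions and Future Work

With bounded noise and a fixed learning rate, the Gödel Trick cannot match local search on 2-SAT, even with restarts. For $\lambda\ge2b$ its worst-case cost is $\exp(n^{3/4+o(1)})$, whatever the shape of the noise. Randomizing the choice of literal removes the obstacle.

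For $\lambda<2b$, Theorem 3 shows that the exponent is at least $1/2$, and its exact value remains open. It would also be useful to test the rule of Proposition 1 in neurosymbolic training.

### 9.1 Limitations

Our results concern plain gradient steps from the origin. They do not cover momentum, other initializations, unbounded noise such as the logistic distribution, or learning rates that vanish relative to the noise as $n$ grows. The bounds are asymptotic and worst-case, so they do not conflict with the good performance reported on SATLIB.
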